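# The position of the lexicographic kernel relative to the nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract** The lexicographic kernel of a game need not contain the nucleolus. We show that the two are nevertheless always joined by a path in the intersection of the kernel with the least core, and we find two more restrictions on the way they lie in the kernel. For games with rational costs there are no others: three conditions characterize the triples (kernel, lexicographic kernel, nucleolus) up to piecewise linear homeomorphism. As an application, if minimum excesses are efficiently computable, then so is the nucleolus whenever it is an isolated point of the above intersection. All solution concepts are taken in their "pre" versions.

**Keywords** Kernel · Lexicographic kernel · Nucleolus · Computational complexity

**AMS Classification** 91A12 · 90C27 · 52B70

## 1 Introduction

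The *kernel* of a cooperative game (Davis and Maschler 1965) is a finite union of polytopes. It may have large dimension (Maschler and Peleg 1966) and may be disconnected (Kopelowitz 1967; Stearns 1968). Two lexicographic rules select from it. Applied to the excesses of the coalitions, the rule yields a point, the *nucleolus* of Schmeidler (1969). Applied to the surpluses of the players, as proposed by G. Kalai, it yields a polytope, the *lexicographic kernel*. Both lie in the least core, but the polytope may miss the point (Maschler and Peleg 1976; Yarom 1981).

The difference matters for computation. Faigle et al. (2006) find an element of the lexicographic kernel efficiently whenever minimum excesses can be found efficiently. General methods for the nucleolus ask for more, namely for the minimum excess among the coalitions outside a given linear subspace (cf. Ebert and Ellerbrock 2026). So one would like to know where the accessible solution lies in relation to the less accessible one. Can they end up in different pieces of the kernel? Which relative positions are possible at all?

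This note answers both questions. In Sect. 3 we prove three restrictions. First, the lexicographic kernel is a cell in a polyhedral subdivision of the kernel. Second, it lies in the connected component of the nucleolus. Third, unless the nucleolus is in the relative interior of the lexicographic kernel, the kernel extends from the nucleolus in two directions, one of which leads outside the lexicographic kernel. In Sect. 5 we show that, for rational data and up to piecewise linear homeomorphism, every configuration obeying these restrictions comes from a game.

The restrictions have an algorithmic consequence (Sect. 4). Given efficiently computable minimum excesses, Faigle et al. (2001) obtain the nucleolus when the kernel meets the least core in a single point. Recent work likewise assumes a single-valued kernel (Meinhardt 2025) or a convex game (Maggiorano et al. 2025). We need only the local hypothesis that the nucleolus is isolated in this intersection, and the algorithm recognizes when it has succeeded.

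The closest earlier work is the comparison of the two solutions by Yarom (1981). Isolated nucleoli also appear in Kalai et al. (1975), who show that isolation is equivalent to local asymptotic stability under transfer schemes. We use two older ideas: partitioning the players by means of the coalitions of small excess (Maschler et al. 1972; Faigle et al. 2001), and taking the nucleolus with prescribed totals on the blocks of a partition (Aumann and Drèze 1974). The new step is to let these totals vary.

## 2 Basic definitions

A *game* $(N,c)$ has $n\ge2$ players and a cost function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. Its set of *allocations* is $X=\{x\in\mathbb R^N\mid x(N)=c(N)\}$. *Excesses* and *surpluses* are given by

$$e(S,x)=c(S)-x(S),\qquad s_{ij}(x)=\min\{e(S,x)\mid i\in S,\ j\notin S\}.$$

The *least core* $\mathcal L$ consists of the allocations that maximize the smallest excess of a coalition $S\ne\emptyset,N$. The *kernel* is

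$$\mathcal K=\{x\in X\mid s_{ij}(x)=s_{ji}(x)\ \text{ for all } i\neq j\}.$$

It is bounded (cf. Peleg and Sudhölter 2007, Chap. 5). Let $\theta(x)$ be the vector of all surpluses in nondecreasing order. The *lexicographic kernel* $\mathcal K_{\rm lex}$ is the set of lexicographic maximizers of $\theta$ on $X$. It satisfies $\mathcal K_{\rm lex}\subseteq\mathcal K\cap\mathcal L$ (Faigle et al. 2006, Proposition 2.1).

Let $D$ be $X$ or a nonempty polytope in $X$. Exactly one point $\eta(D)\in D$ lexicographically maximizes the nondecreasingly ordered vector of the excesses $e(S,x)$, $S\neq\emptyset,N$ (Schmeidler 1969). The *nucleolus* is $\eta=\eta(X)$.

**Remark** We do not impose individual rationality, and we omit the prefix "pre" throughout.

A *complex* is a finite family of polytopes (its *cells*) that is closed under taking faces and in which any two members meet in a common, possibly empty, face. Its *support* is the union of its cells. Polytopes and complexes are *rational* if their vertices are. We write $\operatorname{ri}$ for the relative interior and PL for "continuous and piecewise linear". A point $p$ is *two-sided* in a set $U$ if $U$ contains two nondegenerate segments that start at $p$ and have only $p$ in common.

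Let $P\subseteq U$ be a nonempty polytope and $p\in U$. We call $(U,P,p)$ *admissible* if the following hold.

- **(A)** $U$ is the support of a complex that has $P$ as a cell.
- **(B)** $p$ and $P$ lie in the same connected component of $U$.
- **(C)** If $p\notin\operatorname{ri}P$, then $p$ is two-sided in $U$, and one of the two segments can be chosen to meet $P$ at most in $p$.

For example, (A) fails if $U$ is the letter T and $P$ is its horizontal bar. Condition (C) fails if $U$ is a segment, $P$ is one end and $p$ is the other.

We need the following description of $\mathcal K_{\rm lex}$ from Faigle et al. (2006, Sect. 4). Let $Q_0=X$ and $\varepsilon_0=-\infty$, and let $J_0$ be the set of all pairs $(i,j)$ with $i\ne j$. While $J_k\neq\emptyset$, put

$$\mu_k(x)=\min_{(i,j)\in J_k}s_{ij}(x),\qquad \varepsilon_{k+1}=\max_{x\in Q_k}\mu_k(x),\qquad Q_{k+1}=\{x\in Q_k\mid \mu_k(x)=\varepsilon_{k+1}\}.$$

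Obtain $J_{k+1}$ from $J_k$ by deleting the pairs for which $s_{ij}=\varepsilon_{k+1}$ holds on all of $Q_{k+1}$, and put $\varepsilon_{ij}=\varepsilon_{k+1}$ for these pairs. The process ends with $J_r=\emptyset$, values $\varepsilon_1<\dots<\varepsilon_r$ and polytopes

$$\mathcal L=Q_1\supseteq\dots\supseteq Q_r=\mathcal K_{\rm lex},\qquad Q_k=\{x\in X\mid s_{ij}(x)\ge\min(\varepsilon_{ij},\varepsilon_k)\ \text{ for all } i\ne j\}. \tag{1}$$

**Proposition 2.1** *For each $k$ there is a partition of $N$ into "$k$-blocks" such that $J_k$ consists of the pairs lying in a common $k$-block. If $i$ and $j$ lie in different $k$-blocks, then $s_{ij}=s_{ji}$ on $Q_k$.*

*Proof* A coalition that contains $i$ but not $j$ either contains a third player $l$ or does not. Hence $s_{ij}\ge\min(s_{il},s_{lj})$. Evaluation at a point of $\mathcal K_{\rm lex}\subseteq\mathcal K$ gives $\varepsilon_{ij}=\varepsilon_{ji}$ and $\varepsilon_{ij}\ge\min(\varepsilon_{il},\varepsilon_{lj})$. So "$i=j$ or $\varepsilon_{ij}>\varepsilon_k$" is an equivalence relation. For inequivalent players, both $s_{ij}$ and $s_{ji}$ equal $\varepsilon_{ij}$ on $Q_k$. □

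In particular, $\mu_k(x)$ is the smallest excess of a coalition that splits some $k$-block. Moreover, $r\le n-1$, since the partitions become strictly finer.

## 3 The position of the lexicographic kernel

Our first main result holds for all games.

**Theorem 3.1** *The triples $(\mathcal K,\mathcal K_{\rm lex},\eta)$ and $(\mathcal K\cap\mathcal L,\mathcal K_{\rm lex},\eta)$ are admissible. If $c$ is rational, the complexes in* (A) *can be chosen rational.*

Let $\beta_k(x)$ be the vector of the totals $x(B)$, where $B$ ranges over the $k$-blocks. Put $Y_k=\beta_k(Q_k)$. For $y\in Y_k$, define

$$Q_k(y)=\{x\in Q_k\mid\beta_k(x)=y\},\qquad \eta_k(y)=\eta(Q_k(y)).$$

**Lemma 3.2** *Let $0\le k\le r$ and $y\in Y_k$.*

(a) *$\eta_k(y)\in\mathcal K$.*

(b) *If $k<r$, then $\eta_k(y)$ lies in the relative interior of the set of maximizers of $\mu_k$ on $Q_k(y)$. If $y\in\beta_k(Q_{k+1})$, this set is $Q_{k+1}\cap\beta_k^{-1}(y)$.*

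(c) *The map $\eta_k$ is PL and injective.*

*Proof* (a) We adapt the classical transfer argument. Suppose that $x=\eta_k(y)$ has $s_{ij}(x)<s_{ji}(x)$. By Proposition 2.1, $i$ and $j$ lie in the same $k$-block, and so $s_{ij}(x)\ge\varepsilon_k$. Decrease $x_i$ and increase $x_j$ by a positive amount smaller than $s_{ji}(x)-s_{ij}(x)$.

The block totals do not change. Every excess that decreases stays above $s_{ij}(x)$, so by (1) the new allocation lies in $Q_k(y)$. The excesses below $s_{ij}(x)$ are unchanged, and fewer excesses are equal to $s_{ij}(x)$. This contradicts the choice of $x$.

(b) On $\beta_k^{-1}(y)$, every union of $k$-blocks has constant excess. Constant components do not affect the lexicographic comparison of ordered vectors. Hence $\eta_k(y)$ lexicographically maximizes the ordered excesses of the coalitions that split a $k$-block. In particular, it maximizes $\mu_k$, with some value $\mu^*\ge\varepsilon_k$. By (1), the set of maximizers is

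$$\{x\in\beta_k^{-1}(y)\mid e(S,x)\ge\mu^*\ \text{ for all } S \text{ that split a $k$-block}\}.$$

At $\eta_k(y)$, as few of these inequalities as possible are tight. So it is a relative interior point. The last assertion follows from the definition of $Q_{k+1}$.

(c) Injectivity holds because $\beta_k(\eta_k(y))=y$. As $Y_0$ is a point, let $k\ge1$. Consider a family of nonempty polytopes $\{x\mid Ax\le b(y)\}$, $y\in Y_k$, with a fixed matrix $A$ and a PL function $b$. Let $f$ be a minimum of finitely many affine functions. By linear programming duality, the maximum $v(y)$ of $f$ over the polytope is a PL function of $y$. Adding the constraint $f(x)\ge v(y)$ therefore gives a family of the same kind.

Start with $Q_k(y)$ and take for $f$ the sum of the $t$ smallest excesses, for $t=1,2,\dots$ in turn. The final family is $\{\eta_k(y)\}$. Taking for $f$ a coordinate function now proves the claim. □

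*Proof of Theorem 3.1* (A) Consider the concave PL function

$$f=\sum_{(i,j)\in J_0}\ \sum_{(i',j')\in J_0}\min(s_{ij},s_{i'j'}).$$

The projections of the faces of its graph subdivide $X$ into polyhedra, which are rational if $c$ is. Let $C$ be one of them. Since $f$ is affine on $C$, so is each of its concave summands. Thus all surpluses are affine on $C$, and no difference of two surpluses changes sign on $C$. Consequently, $\theta$ is affine on $C$.

The sets $\mathcal K\cap C$ and $\mathcal L\cap C$ are the zero sets of the functions $\sum|s_{ij}-s_{ji}|$ and $\varepsilon_1-\theta_1$, which are affine and nonnegative on $C$. So they are faces of $C$. Hence $\mathcal K$ and $\mathcal K\cap\mathcal L$ are unions of bounded cells.

Finally, $f$ is constant on the convex set $\mathcal K_{\rm lex}$, which is therefore contained in a single cell. It is a face of that cell, being the set of lexicographic maximizers of an affine map.

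(B) For $1\le k<r$, put $Z_k=\eta_k(Y_k)$. By Lemma 3.2, $Z_k$ is a PL ball contained in $\mathcal K\cap Q_k\subseteq\mathcal K\cap\mathcal L$. It contains $\eta(Q_k)$, since this point is optimal in its own fibre.

It also contains $x=\eta(Q_{k+1})$. Indeed, let $y=\beta_k(x)$. Then $x\in Q_k(y)$, and $\eta_k(y)\in Q_{k+1}$ by Lemma 3.2(b). So each of $x$ and $\eta_k(y)$ is lexicographically at least as good as the other, and they coincide by uniqueness.

Thus the balls $Z_1,\dots,Z_{r-1}$ form a chain from $\eta(Q_1)=\eta$ to $\eta(Q_r)\in\mathcal K_{\rm lex}$.

(C) Lemma 3.2(b) with $k=0$ gives $\eta\in\operatorname{ri}Q_1$. If $\eta\notin\operatorname{ri}Q_r$, choose $k\ge1$ with $\eta\in\operatorname{ri}Q_k$ and $\eta\notin\operatorname{ri}Q_{k+1}$. Put $y=\beta_k(\eta)$ and $Y'=\beta_k(Q_{k+1})$. Then $\eta=\eta_k(y)$. Since linear maps carry relative interiors onto relative interiors, $y\in\operatorname{ri}Y_k$.

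We claim that $y\notin\operatorname{ri}Y'$. Otherwise there is some $x\in\operatorname{ri}Q_{k+1}$ with $\beta_k(x)=y$. By Lemma 3.2(b), the segment from $x$ to $\eta$ can be prolonged beyond $\eta$ within $Q_{k+1}$. This gives $\eta\in\operatorname{ri}Q_{k+1}$, a contradiction.

Now take $y^*\in\operatorname{ri}Y'$ and put $y_t=y+t(y-y^*)$. For small $|t|$ we have $y_t\in Y_k$, and for $t>0$ we have $y_t\notin Y'$. Near $t=0$, the injective PL path $t\mapsto\eta_k(y_t)$ traces two segments in $\mathcal K\cap\mathcal L$ that meet at $\eta$. For $t>0$ it runs outside $Q_{k+1}\supseteq\mathcal K_{\rm lex}$. □

**Corollary 3.3** *If $\eta$ is not two-sided in $\mathcal K\cap\mathcal L$, and in particular if it is isolated there, then $\mathcal K_{\rm lex}=\{\eta\}$. If $\mathcal K_{\rm lex}$ is a connected component of $\mathcal K\cap\mathcal L$, then $\eta\in\operatorname{ri}\mathcal K_{\rm lex}$.*

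*Proof* In the first case, (C) gives $\eta\in\operatorname{ri}\mathcal K_{\rm lex}$, and relative interior points of a polytope of positive dimension are two-sided. The second statement follows from (B) and (C). □

## 4 Computing the nucleolus

We adopt the model of Faigle et al. (2006). A game in a class $\mathcal C$ has rational costs and is given by $N$, a bound $\langle c\rangle$ on their encoding length, and an oracle for $c$. An algorithm is *efficient* if it is polynomial in $n$, $\langle c\rangle$ and the size of any further input. The class satisfies (CCM) if $\min_{S\ne\emptyset,N}e(S,x)$ can be computed efficiently for every rational allocation $x$.

Under (CCM), Faigle et al. (2001, 2006) show that the surpluses, together with coalitions attaining them, are efficiently computable. The same holds for all the numbers $\varepsilon_{ij}$, which have polynomial size, and for a point of $\mathcal K_{\rm lex}$.

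**Theorem 4.1** *If $\mathcal C$ satisfies* (CCM), *there is an efficient algorithm that, for any game in $\mathcal C$, either returns $\eta$ or correctly reports that $\eta$ is two-sided in $\mathcal K\cap\mathcal L$. In particular, it returns $\eta$ whenever $\eta$ is isolated in $\mathcal K\cap\mathcal L$, for instance when this set is finite.*

*Proof* Compute the numbers $\varepsilon_{ij}$, the blocks and a point $x\in\mathcal K_{\rm lex}$. By (1), the separation problem for each $Q_k$ is efficiently solvable. So we can maximize and minimize the total of each $k$-block over $Q_k$ with the ellipsoid method (Grötschel et al. 1988). This decides whether $Y_k$ is a single point. If all of $Y_1,\dots,Y_r$ are single points, return $x$. Otherwise report that $\eta$ is two-sided.

To prove correctness, recall that $\eta\in\operatorname{ri}Q_1$. If $k<r$, $\eta\in Q_k$ and $Y_k$ is a point, then Lemma 3.2(b) yields $\eta\in\operatorname{ri}Q_{k+1}$. Hence $\eta\in Q_r$ if all $Y_k$ are points. As the $r$-blocks are singletons, $Q_r$ is then a point as well, and $x=\eta$.

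Otherwise let $k$ be the first index for which $Y_k$ is not a point. Then $\eta\in\operatorname{ri}Q_k$, so $\beta_k(\eta)$ is an inner point of a segment in $Y_k$. The map $\eta_k$ takes this segment to a polygonal arc in $\mathcal K\cap\mathcal L$ that has $\eta$ as an inner point. □

## 5 Games with a prescribed position

We now prove the converse of Theorem 3.1.

**Theorem 5.1** (a) *Let $(U,P,p)$ be admissible, with $P$ rational. Then there are a game with rational costs and $\mathcal K\subseteq\mathcal L$, and a PL homeomorphism $U\to\mathcal K$, that takes $P$ onto $\mathcal K_{\rm lex}$ and $p$ to $\eta$.*

(b) *Let $U$ be the support of a rational complex with a nonempty cell $P$. Then there are a game with rational costs and $\mathcal K\subseteq\mathcal L$, and an affine bijection $U\to\mathcal K$, that takes $P$ onto $\mathcal K_{\rm lex}$.*

For games with rational costs, Theorems 3.1 and 5.1 thus determine the triples $(\mathcal K,\mathcal K_{\rm lex},\eta)$ up to PL homeomorphism, and the pairs $(\mathcal K,\mathcal K_{\rm lex})$ up to affine isomorphism. We make no attempt to keep the number of players small.

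### 5.1 A standard position

We write points of $\mathbb R^{d+1}$, $d\ge1$, as $w=(w_0,\dots,w_d)=(\tau,z)$ with $\tau=w_0$. Distances refer to the $\ell_1$-norm. We first treat the following situation.

(SP) $U$ is the support of a rational complex with a nonempty cell $P$, and $U$ lies in the slab $|\tau|\le a$, where $a\ge0$ is rational. Moreover, there are a rational polytope $T$ with $\tau(T)=[-a,a]$ and a rational affine function $h$ such that:

- $h\ge0$ on $T$, and $P=\{w\in T\mid h(w)=0\}$;
- for each $\tau\in[-a,a]$, the set $R_\tau$ of minimizers of $h$ on the slice $T_\tau=\{w\in T\mid w_0=\tau\}$ is contained in $U$.

**Proposition 5.2** *Under* (SP), *there are a game with rational costs and an injective linear map $w\mapsto x(w)$ with*

$$\mathcal K=x(U)\subseteq\mathcal L,\qquad \mathcal K_{\rm lex}=x(P),\qquad \eta\in x(R_0).$$

*If $P$ meets the hyperplane $\tau=0$, then $\eta\in x(\operatorname{ri}R_0)$.*

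The game is built from two convex functions.

**Lemma 5.3** *Under* (SP), *there are finite lists $\Lambda,\Lambda'$ of rational affine functions with integral gradients whose maxima $\psi=\max\Lambda$ and $\psi'=\max\Lambda'$ have the following properties.*

(i) *$\psi\ge0$, with equality exactly on $P$.*

(ii) *$\psi'\le\psi-\operatorname{dist}(\cdot,U)$ everywhere, and $\psi'=\psi$ on $U$.*

(iii) *Let $w=(\tau,z)\notin R_\tau$ with $|\tau|\le a$. Let $q$ be a nearest point of $R_\tau$, and let $u\ge1$ maximize $|w_u-q_u|$. Then replacing $w_u$ by $q_u$ decreases $\psi$ by at least $\operatorname{dist}(w,R_\tau)$.*

*Proof* By Hoffman (1952), the distance from a point to the solution set of a feasible linear system is at most the largest violation times a constant that depends only on the matrix. Let $h_\tau$ be the minimum of $h$ on $T_\tau$. There is thus an integer $H\ge1$ such that, for all $\tau\in[-a,a]$,

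$$\operatorname{dist}(w',T_\tau)\le H|\tau'-\tau|\quad(w'\in T),\qquad \operatorname{dist}(w',R_\tau)\le H\,(h(w')-h_\tau)\quad(w'\in T_\tau).$$

Take an integer $H'\ge H(1+H\operatorname{Lip}h)$, where $\operatorname{Lip}$ denotes the Lipschitz constant, and put

$$D(w)=\min_{w'=(\tau',z')\in T}\big(\|z-z'\|_1+H\,h(w')+H'|\tau-\tau'|\big).$$

This is a rational convex PL function. It is nonnegative and vanishes exactly on $P$. If $|\tau|\le a$, we can move $w'$ first into $T_\tau$ and then into $R_\tau$ without increasing the bracket. Hence

$$D(w)=\operatorname{dist}(w,R_\tau)+H\,h_\tau\qquad(|\tau|\le a). \tag{2}$$

Let $C$ be a nonempty cell. Since $P\cap C$ is a face of both polytopes, there is a rational affine function $g_C$ with $g_C\ge0$ on $C$, $g_C=0$ on $P\cap C$ and $g_C<0$ on $P\setminus C$. (This is the separation lemma in Fulton 1993, Sect. 1.2, applied to the cones over $P$ and $C$.) After scaling, $g_C+\operatorname{dist}(\cdot,C)\le0$ holds at the vertices of $P$, and hence on all of $P$. So the convex function

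$$f_C=\max\{0,\ g_C+\operatorname{dist}(\cdot,C)\}$$

vanishes on $P$. Moreover, $f_C-g_C\ge\operatorname{dist}(\cdot,C)$ everywhere, and $f_C=g_C$ on $C$.

With an integer $E\ge d+\operatorname{Lip}\sum_Cf_C$, define the rational convex PL functions

$$\psi=E\,D+\sum_Cf_C,\qquad \psi'=\max_C\,(\psi-f_C+g_C).$$

Then (i) and (ii) hold. In (iii), put $t=|w_u-q_u|$. By (2), the replacement decreases $D$ by at least $t$. So it decreases $\psi$ by at least $dt\ge\operatorname{dist}(w,R_\tau)$. Finally, multiply $\psi$ and $\psi'$ by a common positive integer to make all gradients integral. This preserves (i)–(iii). □

*Proof of Proposition 5.2* Write the members of $\Lambda$ and $\Lambda'$ as $\ell(w)=\alpha\cdot w+\gamma$. Choose integers $\kappa,\rho,m,L$ such that

$$\kappa\ge\|\alpha\|_1+2(d+1)\ \text{ for all }\ell,\qquad \rho\ge\max_{w\in U}\|w\|_\infty,$$

$$m=6\kappa^2+3\kappa,\qquad L>\max_U\psi+\kappa d\rho+2ma.$$

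The player set consists of disjoint groups $A_u^+,A_u^-$ ($u=0,\dots,d$) of $m$ players each. Put $B_u=A_u^+\cup A_u^-$ and $c(N)=0$. Let $x(w)$ be the allocation that assigns $\pm w_u$ to each member of $A_u^\pm$. Choose an integer $M$ so large that $M-x(w)(S)>L$ for all $S$ and all $w$ with $\operatorname{dist}(w,U)\le d\rho$.

The cost of a coalition $S\ne\emptyset,N$ is the lowest price offered to it. There are three types of offers.

1. A union of some of the sets $A_0^+,A_0^-,B_1,\dots,B_d$ is offered the price $ma$ if it contains exactly one of $A_0^+,A_0^-$, and the price $0$ otherwise. Each pair $\{i,j\}$ with $i\in A_0^+$ and $j\in A_0^-$ is offered the price $0$.
2. For each $\ell$ in $\Lambda$ or $\Lambda'$, the price $L-\gamma$ is offered to every $S$ with
$$|S\cap A_u^\pm|=\max(\pm\alpha_u,0)+\chi_u\qquad(u=0,\dots,d).$$
Here $\chi_u=1$ if $u=0$ or $\ell$ is taken from $\Lambda'$, and $\chi_u=0$ otherwise. Such a coalition has at most $\kappa<m$ members.
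3. Every $S$ is offered the price $M$.

The excess of an offer is its price minus $x(S)$. Let $s^t_{ij}$ be the smallest excess of an offer of type $t$ to a coalition containing $i$ but not $j$ (or $+\infty$ if there is none). Then $s_{ij}=\min(s^1_{ij},s^2_{ij},s^3_{ij})$ and

$$s^3_{ji}-s^3_{ij}=x_i-x_j. \tag{3}$$

*Step 1: $\mathcal K\subseteq x(U)$.* Let $x\in\mathcal K$. Two players $i,j$ of the same group are interchangeable, so $s_{ji}-s_{ij}=x_i-x_j$. Hence $x$ is constant on each group. Write its value on $A_u^\pm$ as $\sigma_u\pm w_u$, where $\sum_u\sigma_u=0$.

Let $-m\zeta$ be the smallest excess of the unions of type 1, where we include $\emptyset$ and $N$ with price $0$. Then $\zeta\ge0$. The union of the $B_u$ with $\sigma_u>0$ has excess $-m\|\sigma\|_1$, and $A_0^\pm$ has excess $m(a\mp\tau-\sigma_0)$. Therefore

$$\|\sigma\|_1\le\zeta,\qquad |\tau|\le a+2\zeta.$$

Let $\bar w=(\bar\tau,z)$, where $\bar\tau$ is the point of $[-a,a]$ nearest to $\tau$, and put $\delta=\operatorname{dist}(\bar w,U)$. An offer of type 2 has excess $L-\ell(w)-\sum_u|S\cap B_u|\,\sigma_u$. This differs from $L-\ell(\bar w)$ by at most $3\kappa\zeta$.

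Suppose that $\delta>0$, and apply Lemma 5.3(iii) to $\bar w$, obtaining $q$ and $u$. Assume $w_u>q_u$; otherwise exchange the roles of $A_u^+$ and $A_u^-$. Replacing $w_u$ by $q_u$ does not decrease any $\ell\in\Lambda$ with $\alpha_u\le0$. So all these $\ell$ satisfy $\ell(\bar w)\le\psi(\bar w)-\delta$. By Lemma 5.3(ii), so do all $\ell\in\Lambda'$.

Take $i\in A_u^+$ and $j\in A_u^-$. Every offer of type 2 containing $j$ comes from one of the functions just mentioned. On the other hand, a function in $\Lambda$ that attains $\psi(\bar w)$ has $\alpha_u>0$, and so yields an offer containing $i$ but not $j$. No offer of type 1 separates $i$ and $j$. Thus

$$s^1_{ij}=s^1_{ji}=\infty,\qquad s^2_{ij}\le L-\psi(\bar w)+3\kappa\zeta,\qquad s^2_{ji}\ge L-\psi(\bar w)+\delta-3\kappa\zeta. \tag{4}$$

If $\delta>d\rho$, then $w_u-q_u\ge\delta/d>\rho$, whence $w_u>0$ and $x_i>x_j$. If also $\delta>6\kappa\zeta$, then (3) and (4) give $s_{ij}<s_{ji}$, which is impossible. So in all cases

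$$\delta\le6\kappa\zeta+d\rho. \tag{5}$$

As $\psi$ is $\kappa$-Lipschitz, every offer of type 2 therefore has excess at least

$$L-\max_U\psi-\kappa\delta-3\kappa\zeta>-m\zeta.$$

Next suppose that $\zeta>0$. The pairs of type 1 have excess $-2\sigma_0>-m\zeta$. On the lattice of unions of type 1 the price is submodular. So there are a smallest union $S_*$ and a largest union $S^*$ of excess $-m\zeta$. Prices are nonnegative, which gives $x(S_*)>0$ and $x(N\setminus S^*)=-x(S^*)<0$.

Choose $i\in S_*$ with $x_i>0$ and $j\notin S^*$ with $x_j<0$. Then

$$\min(s^1_{ij},s^2_{ij})=-m\zeta<\min(s^1_{ji},s^2_{ji}).$$

Together with (3), this again gives $s_{ij}<s_{ji}$. Hence $\zeta=0$.

It follows that $x=x(w)$ and $w=\bar w$, and (5) gives $\delta\le d\rho$. By the choice of $M$, all offers of type 3 have excess greater than $L$. If $\delta>0$, the pair in (4) now satisfies $s_{ij}\le L-\psi(w)<s_{ji}$. So $\delta=0$, that is, $w\in U$.

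*Step 2: the surpluses on $x(U)$.* Let $w\in U$. At $x(w)$, the offers of type 1 have excess $0$ or $m(a\mp\tau)$, and these values lie in $[0,2ma]$. All other offers have excess at least $L-\psi(w)>2ma$. We claim that

$$s_{ij}(x(w))=\begin{cases}L-\psi(w)&\text{if } i,j\in B_u\text{ for some }u\ge1,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

In the first case, no offer of type 1 separates $i$ and $j$. A function $\ell\in\Lambda'$ with $\ell(w)=\psi'(w)=\psi(w)$ prescribes between $1$ and $m-1$ members from every group. So it yields an offer of excess $L-\psi(w)$ that contains $i$ but not $j$. In the second case, the set $B_u$ containing $i$, or a pair of type 1, contains $i$ but not $j$ and has excess $0$.

By (6) and Step 1, $\mathcal K=x(U)$. All excesses are nonnegative on $x(U)$, while $e(B_0,x)+e(N\setminus B_0,x)\le0$ on $X$. Hence $\mathcal K\subseteq\mathcal L$. Since $\mathcal K_{\rm lex}\subseteq\mathcal K$, formula (6) and Lemma 5.3(i) give $\mathcal K_{\rm lex}=x(P)$.

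In particular, $r=2$, and the $1$-blocks are $B_1,\dots,B_d$ and the singletons of $B_0$. Moreover, $\mu_1(x(w))=L-\psi(w)$ for $w\in U$.

*Step 3: the nucleolus.* We have $\eta=x(w^*)$ for some $w^*\in U$. For $w\in U$, the ordered vector of excesses at $x(w)$ begins with those of type 1. These consist of a fixed number of zeros and $2^d$ copies of each of $m(a-\tau)$ and $m(a+\tau)$. As $U$ contains points with $\tau=0$, it follows that $w^*_0=0$.

For $w\in U$, we have $\beta_1(x(w))=0$ exactly when $\tau=0$. So Lemma 3.2(b) shows that $w^*$ minimizes $\psi$ on $U\cap\{\tau=0\}$. By Lemma 5.3(iii), the minimum of $\psi$ on the whole hyperplane $\tau=0$ is attained only in $R_0\subseteq U$. Hence $w^*\in R_0$.

If $P$ meets this hyperplane, then $x(R_0)=Q_2\cap\beta_1^{-1}(0)$, and Lemma 3.2(b) gives $w^*\in\operatorname{ri}R_0$. □

### 5.2 Reduction to the standard position

*Proof of Theorem 5.1* For (b), place $U$ in the hyperplane $\tau=0$ and apply Proposition 5.2 with $a=0$, $T=P$ and $h=0$.

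For (a), take a complex as in (A). In every cell $C\not\subseteq P$, choose a point $b_C\in\operatorname{ri}C$, with $b_C=p$ if $p\in\operatorname{ri}C$. Consider the polytopes

$$\operatorname{conv}\big(F\cup\{b_{C_1},\dots,b_{C_t}\}\big),\qquad F\subseteq C_1\subsetneq\dots\subsetneq C_t,\quad t\ge0,$$

where $F$ is a possibly empty face of $P$. They form the derived subdivision relative to $P$ (cf. Rourke and Sanderson 1972). It still has $P$ as a cell, and each of its cells is the join of a face of $P$ with a simplex.

Perform this subdivision twice, obtaining complexes $\Delta'$ and $\Delta''$. Let $V$ be the set of vertices of $\Delta''$ outside $P$. If $p\notin P$, then $p$ is already a vertex of $\Delta'$. In this case $p\in V$, and no edge of $\Delta''$ joins $p$ to $P$.

Add a new coordinate for each $v\in V$, and send $v$ to the corresponding unit vector while keeping $P$ fixed. Extended affinely over the cells of $\Delta''$, this map is a PL homeomorphism from $U$ onto a union of faces of the rational polytope $T=\operatorname{conv}(P\cup V)$. We identify $U$ with its image, which is the support of a rational complex. An affine function on $T$ can be prescribed independently on $P$ and at the points of $V$.

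If $p\in\operatorname{ri}P$, put $F=P$ and apply Proposition 5.2 as in (b). Otherwise we choose a face $F$ of $P$, vertices $v_1,\dots,v_t\in V$ and a rational affine function $\tau$ as follows.

*Case 1: $p\in\operatorname{ri}F$ for a proper face $F$ of $P$.* By (C), $p$ lies in a cell $C\not\subseteq P$ of $\Delta'$. Then $F\subseteq C$, so $v_1=b_C$ spans a cell of $\Delta''$ together with $F$. Put $t=1$. On $P$, let $\tau$ attain its minimum $\tau_0=0$ exactly on $F$. Put $a=\max_P\tau>0$ and $\tau(v_1)=-a$.

*Case 2: $p\notin P$.* By (B), there is a shortest edge path $v_0,v_1,\dots,v_{t-1}=p$ in $\Delta''$ from a vertex $v_0$ of $P$ to $p$. By (C), $p$ has a neighbour $v_t\ne v_{t-2}$. This neighbour is not in $P$, and it is not on the path, since the path is shortest. Put $F=\{v_0\}$. On $P$, let $\tau$ attain its minimum $\tau_0=1$ exactly at $v_0$. Put $a=\max_P\tau$ and choose

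$$1>\tau(v_1)>\dots>\tau(v_{t-1})=0>\tau(v_t)=-a.$$

In both cases, put $h=0$ on $P$ and $h(v_i)=(\tau_0-\tau(v_i))^2$ for $1\le i\le t$. At all other $v\in V$, put $\tau(v)=\tau_0$ and $h(v)=1$.

The lower boundary of the polygon $(\tau,h)(T)$ consists of the segment $[\tau_0,a]\times\{0\}$ and $t$ consecutive chords of a parabola. Their preimages in $T$ are

$$P,\qquad \operatorname{conv}(F\cup\{v_1\}),\qquad [v_1,v_2],\ \dots,\ [v_{t-1},v_t].$$

All of these lie in $U$. So (SP) holds once $\tau$ is adjoined as the coordinate $w_0$. We have $R_0=F$ in Case 1 and $R_0=\{p\}$ in Case 2.

If $p\notin P$, Proposition 5.2 now completes the proof. If $p\in P$, it gives $\eta=x(p')$ for some $p'\in\operatorname{ri}F$. Take two barycentric subdivisions of $\Delta''$ that differ only in using $p$ and $p'$, respectively, as the centre of $F$. The simplicial isomorphism between them preserves $P$ and takes $p$ to $p'$. Composing it with $x(\cdot)$ gives the required homeomorphism. □

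**Remark** In Theorem 5.1(a), the PL homeomorphism cannot be replaced by an affine map. Suppose that $\mathcal K$ is a planar polygonal arc, that $\mathcal K_{\rm lex}=\{q\}$ is one of its ends, and that $\eta\ne q$. Choose $k$ with $\eta\in Q_k\setminus Q_{k+1}$.

The subarc from $\eta$ to $\eta(Q_{k+1})$ lies in the one-dimensional ball $Z_k$, on which some block total is injective. The subarc from $\eta(Q_{k+1})$ to $q$ lies in the convex set $Q_{k+1}$, which misses $\eta$. So each of the two subarcs stays in a half-plane whose boundary passes through $\eta$. Hence the kernel cannot wind twice around the nucleolus on its way to the lexicographic kernel, although such a spiral is admissible when $\eta$ is an inner point of the arc.
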